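# AN ELEMENTARY PROOF OF THE EXPANSION OF REWEIGHTED ESTIMATORS OF MULTIVARIATE LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

> We give a short proof of the expansion, due to Lopuhaä (1999), of a weighted mean and covariance whose weights depend on consistent initial estimators. The proof uses monotonicity, the divergence theorem and one sum of variances, and no empirical process theory. The weight function has bounded variation, the density is elliptical and continuously differentiable with finite fourth moments, and the initial estimators may converge at any rate. The published statement needs two repairs. A term is missing from the covariance expansion. Also, unless the weight function is eventually constant, we impose a tail bound on the density, weaker than a condition used tacitly in the original proof. Examples show that neither repair can be omitted.

*AMS subject classifications.* 62E20, 62F12, 62F35, 62H12.

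*Key words and phrases.* One-step reweighting, robust covariance estimation, asymptotic linearity.

## 1. Introduction.

Consider a sample $X_1,\dots,X_n$ in $\mathbb R^k$ from an elliptical density

$$f(x)=|\Sigma|^{-1/2}h\big((x-\mu)^\top\Sigma^{-1}(x-\mu)\big).\tag{1.1}$$

Robust estimators $M_n$ and $V_n$ of $\mu$ and $\Sigma$ are often inefficient. A common remedy is to downweight the observations that they mark as distant, and then compute a weighted mean $T_n$ and covariance $C_n$ [Rousseeuw and Leroy (1987)]. The main result of Lopuhaä (1999), his Theorem 4.1, expands $T_n$ and $C_n$ as a linear function of the initial error plus an average of independent terms. It explains why a slow initial rate of convergence survives reweighting, as He and Portnoy (1992) had found for regression.

The original proof has two parts. Three population moments are expanded by Taylor's formula, each with its own remainder. A stochastic remainder is then controlled by the equicontinuity theory in Pollard (1984), together with a result of Lopuhaä (1997) on classes of graphs with polynomial discrimination. We know of no other proof for these estimators. Cator and Lopuhaä (2012) follow the same plan for the minimum covariance determinant estimator. For regression with zero–one weights, related expansions appear in Johansen and Nielsen (2013) and Jiao (2026). The latter paper uses chaining, concentration inequalities and a rate condition on the initial estimators.

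Our starting point is that the theorem allows an error $o_P(\delta_n)$, where $\delta_n$ is $n^{-1/2}$ plus the initial error. The empirical process argument delivers $o_P(n^{-1/2})$, which is more than is needed. We round $\sqrt n\,\delta_n$ up to a power of 2. By monotonicity, only finitely many directions of the initial error then have to be examined. In each direction, the mean is handled by a derivative in one real variable, and the fluctuation by a geometric series of variances.

Several of these ideas are classical. Normalizing by $\delta_n$, and combining second moments with cells that grow with the distance to the true parameter, is due to Huber (1967); see also the bracketing argument in Pollard (1985). Monotone bounds on a finite grid appear in Bickel (1975), and rounding a preliminary estimator goes back to Le Cam. Cator and Lopuhaä (2010) differentiate integrals over ellipsoids by means of boundary integrals. No result from these papers is used below. What makes the present argument short is the use of $\log(1+d)$ in place of the Mahalanobis distance $d$. On that scale the monotone bounds are translates of the weight function, and one volume estimate both controls their width and justifies the differentiation.

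The theorem cannot be proved exactly as printed, for two reasons.

1. The printed expansion of $C_n$ ignores the fluctuation of the sum of the weights. We prove the printed formula for a deterministic denominator, and give the correct one for $C_n$. The formula for $T_n$ is unchanged.
2. The original proof uses an integrability property of $h'$ that does not follow from its hypotheses. We replace it by the weaker condition (H3) below, which is automatic for the usual cut-off weights.

Nothing else is added, and affine equivariance of the initial estimators is not required. Section 2 lists the conditions, and Sections 3 and 4 contain the whole proof. Section 5 shows that the statement is false if either repair is left out.

## 2. Definitions.

For $w\colon[0,\infty)\to[0,\infty)$, put

$$w_{ni}=w\big((X_i-M_n)^\top V_n^{-1}(X_i-M_n)\big),\qquad W_n=\frac1n\sum_{i=1}^n w_{ni}.$$

The reweighted estimators are

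$$T_n=\frac1{nW_n}\sum_{i=1}^n w_{ni}X_i,\qquad C_n=\frac1{nW_n}\sum_{i=1}^n w_{ni}(X_i-T_n)(X_i-T_n)^\top .$$

Except in Corollary 4.1 we take $(\mu,\Sigma)=(0,I)$, so that $f(x)=h(\|x\|^2)$. All norms are Euclidean. We write $P$ for the distribution of $X_1$, $P_n$ for the empirical measure, and $Pg=\int g\,dP$.

The conditions in Lopuhaä (1999) are the following.

**(W)** $w$ is of bounded variation on $[0,\infty)$.

**(H1)** $h$ has a continuous derivative.

**(H2)** $E\|X_1\|^4<\infty$.

Boundedness and almost everywhere continuity of $w$, also listed there, follow from (W). Our tail condition is:

**(H3)** Either $r^{k+2}h(r^2)$ is bounded, or $w$ is constant on some half-line $[c,\infty)$.

Let $\omega_k=2\pi^{k/2}/\Gamma(k/2)$ be the area of the unit sphere. Define

$$c_1=Ew(\|X_1\|^2),\qquad c_3=\frac1kE\big[w(\|X_1\|^2)\|X_1\|^2\big],\qquad \gamma=\frac{c_3}{c_1},$$

where, as in the original, $c_1>0$ is assumed. Define also the Stieltjes integrals in $r$

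$$c_2=-\frac{\omega_k}{k}\int_0^\infty r^kh(r^2)\,dw(r^2),\qquad c_4=-\frac{\omega_k}{k(k+2)}\int_0^\infty r^{k+2}h(r^2)\,dw(r^2),$$

which are finite under (W), (H1) and (H3). Formulas (3.3) and (3.5) of Lopuhaä (1999) amount to

$$c_2=\frac{\omega_k}{k}\int_0^\infty w(r^2)\{r^kh(r^2)\}'\,dr,\qquad c_4=\frac{\omega_k}{k(k+2)}\int_0^\infty w(r^2)\{r^{k+2}h(r^2)\}'\,dr.\tag{2.1}$$

The two definitions agree whenever the integrals in (2.1) converge. To see this, integrate by parts on $[0,R]$ and let $R\to\infty$ along a sequence with $R^{k+2}h(R^2)\to0$, which exists by (H2).

REMARK 2.1. The dominated convergence argument that ends the proof of Lemma 3.1 in Lopuhaä (1999) uses

$$\int|h'(\|x\|^2)|\,\|x\|^4\,dx<\infty.\tag{2.2}$$

Under (2.2) and (H2), the derivative $(k+2)r^{k+1}h(r^2)+2r^{k+3}h'(r^2)$ of $r^{k+2}h(r^2)$ is integrable, so (H3) holds. Thus (H3) covers every case in which that argument applies. It also follows from (H1) and (H2) if $h$ is eventually nonincreasing, since for large $r$ a constant multiple of $\int_{r/2}^r u^{k+1}h(u^2)\,du$ then bounds $r^{k+2}h(r^2)$.

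## 3. Expansion of the weighted moments.

Assume (W) and (H1)–(H3). Let $\theta=(m,A)$, with $m\in\mathbb R^k$ and $A$ a symmetric $k\times k$ matrix. For $\|\theta\|\le\frac12$ put

$$y_\theta(x)=(I+A)^{-1}(x-m),\qquad \ell_\theta(x)=\log\big(1+\|y_\theta(x)\|\big).$$

For a second such point $\theta'=(m',A')$ we have $(I+A')(y_{\theta'}-y_\theta)=m-m'+(A-A')y_\theta$. Hence $\|y_{\theta'}-y_\theta\|\le2\|\theta-\theta'\|(1+\|y_\theta\|)$. Taking logarithms, and exchanging $\theta$ and $\theta'$, gives

$$|\ell_\theta(x)-\ell_{\theta'}(x)|\le2\|\theta-\theta'\|\qquad\text{for all }x.\tag{3.1}$$

Let $v(s)=w((e^s-1)^2)$ for $s\ge0$, and $v(s)=w(0)$ for $s<0$. Fix a real polynomial $p$ on $\mathbb R^k$ of degree at most 2, and for $t\in\mathbb R$ define

$$\psi_{\theta,t}(x)=v\big(\ell_\theta(x)-t\big)\,p(x),\qquad \psi_0(x)=\psi_{0,0}(x)=w(\|x\|^2)\,p(x).$$

If $V_n=(I+A_n)^2$ and $\theta_n=(M_n,A_n)$, then $P_n\psi_{\theta_n,0}=n^{-1}\sum_i w_{ni}\,p(X_i)$. Our aim is to show that

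$$P_n\psi_{\theta_n,0}=P_n\psi_0+L_p(\theta_n)+o_P(\delta_n),\qquad \delta_n=n^{-1/2}+\|\theta_n\|.\tag{3.2}$$

Here, with $U$ uniform on the unit sphere, $L_p$ is the linear form

$$L_p(\theta)=-\omega_k\int_0^\infty r^{k-1}h(r^2)\,E\big[p(rU)\,U^\top(m+rAU)\big]\,dw(r^2).\tag{3.3}$$

The integral converges absolutely by (H3).

The terms of (3.2) are linear in $w$ and in $p$. Now $w$ is a difference of two nonnegative nonincreasing functions, both eventually constant if $w$ is. Adding and subtracting a multiple of $1+\|x\|^2$ writes $p$ as a difference of nonnegative polynomials of degree at most 2. So in the two lemmas, and in the proof of (3.2), *we take $w$ nonincreasing and $p\ge0$.* Then (3.1) gives

$$\psi_{\theta',-t}\le\psi_{\theta,0}\le\psi_{\theta',t}\qquad\text{whenever }2\|\theta-\theta'\|\le t.\tag{3.4}$$

The lemmas treat the mean and the fluctuation of these bounds along a fixed direction.

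**LEMMA 3.1.** *There is a constant $K$ such that, for every $\theta$ and $t$,*

$$\limsup_{a\downarrow0}\big|a^{-1}P(\psi_{a\theta,at}-\psi_0)-L_p(\theta)\big|\le K|t|.$$

PROOF. Let $g=pf$, and let $\nu=-dv$, a finite measure carried by $[0,\infty)$. We have $v(u)=v(\infty)+\nu([u,\infty))$ for all but countably many $u$, and the level sets of $\ell_\theta$ are null sets. By Fubini's theorem,

$$P\psi_{\theta,t}=v(\infty)Pp+\int G_\theta(s+t)\,\nu(ds),\qquad G_\theta(s)=\int_{\{\ell_\theta\le s\}}g(x)\,dx.\tag{3.5}$$

Let $\|\theta\|\le\frac12$ and let $s$ be in the support of $\nu$. On the shell $\{|\ell_\theta-s|\le1\}$,

$$g(x)\le K_0(1+\|x\|)^{-k}\le K_0e^ke^{-k\ell_\theta(x)},$$

with $K_0$ independent of $\theta$ and $s$. In the first case of (H3), the first inequality holds on all of $\mathbb R^k$. In the second case it holds because all these shells lie in one ball. The second inequality follows from (3.1). For $u\ge0$, the volume of $\{\ell_\theta\le u\}$ is $|I+A|\,\omega_k(e^u-1)^k/k$, whose derivative in $u$ is at most $2^k\omega_ke^{ku}$. Therefore, with $K_1=K_0(2e)^k\omega_k$,

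$$|G_\theta(s+t)-G_\theta(s)|\le K_1|t|\qquad\text{for }|t|\le1.\tag{3.6}$$

Now fix any $\theta$ and $t$, and let $a$ be small. By (3.5) and (3.6), replacing $t$ by 0 changes $a^{-1}P\psi_{a\theta,at}$ by at most $K|t|$, where $K=K_1\nu(\mathbb R)$. It remains to show that

$$\int\frac{G_{a\theta}(s)-G_0(s)}{a}\,\nu(ds)\to L_p(\theta).$$

By (3.1), $G_{a\theta}(s)$ lies between the two numbers $G_0(s\pm2a\|\theta\|)$, so (3.6) bounds the integrand by $2K_1\|\theta\|$. With $r=e^s-1$, a change of variables gives

$$G_{a\theta}(s)=|I+aA|\int_{\|y\|\le r}g\big(y+a(m+Ay)\big)\,dy.$$

By (H1) and the divergence theorem, the derivative of this at $a=0$ is

$$\int_{\|y\|\le r}\operatorname{div}\{g(y)(m+Ay)\}\,dy=\omega_kr^{k-1}h(r^2)\,E\big[p(rU)\,U^\top(m+rAU)\big].$$

The $\nu$-integral of the right-hand side is (3.3), so dominated convergence completes the proof. □

**LEMMA 3.2.** *Let $a_n=o_P(1)$ be random variables with values in $\{2^j/\sqrt n: j=0,1,\dots\}$. Then, for every $\theta$ and $t$,*

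$$(P_n-P)(\psi_{a_n\theta,a_nt}-\psi_0)=o_P(a_n).$$

PROOF. Put $\Delta_a=\psi_{a\theta,at}-\psi_0$ if $a\|\theta\|\le\frac12$, and $\Delta_a=0$ otherwise. Then $|\Delta_a|\le w(0)p$, which is square integrable by (H2). Since $v$ has at most countably many discontinuities, $\Delta_a\to0$ almost everywhere as $a\downarrow0$. So $\eta(a)=P\Delta_a^2$ is bounded and tends to 0 with $a$. Bounding the term selected by $a_n$ by the sum over all its possible values, we get

$$E\left[\frac{(P_n-P)\Delta_{a_n}}{a_n}\right]^2\le\sum_{j=0}^\infty\frac n{4^j}\operatorname{Var}\big(P_n\Delta_{2^j/\sqrt n}\big)\le\sum_{j=0}^\infty4^{-j}\,\eta\big(2^j/\sqrt n\big)\to0,$$

by dominated convergence. □

**PROPOSITION 3.1.** *Assume (W) and (H1)–(H3). If $\theta_n=o_P(1)$, then (3.2) holds for every polynomial $p$ of degree at most 2.*

PROOF. Let $a_n$ be the smallest number $2^j/\sqrt n$, $j\ge0$, that is at least $\delta_n$. Then $\delta_n\le a_n\le2\delta_n$, and we may work on the event $a_n\le\frac12$, whose probability tends to 1.

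Given $\varepsilon>0$, choose a finite $\varepsilon$-net $Z$ in the ball $\{\|\theta\|\le1\}$. Pick $z_n\in Z$ with $\|\theta_n/a_n-z_n\|\le\varepsilon$. By (3.4), $a_n^{-1}P_n(\psi_{\theta_n,0}-\psi_0)$ lies between the two numbers

$$a_n^{-1}P_n\big(\psi_{a_nz_n,\,\pm2\varepsilon a_n}-\psi_0\big).$$

Lemmas 3.1 and 3.2, applied to the finitely many pairs $(z,\pm2\varepsilon)$ with $z\in Z$, show that both numbers are within $2K\varepsilon+o_P(1)$ of $L_p(z_n)$. Consequently

$$a_n^{-1}\big|P_n(\psi_{\theta_n,0}-\psi_0)-L_p(\theta_n)\big|\le(2K+\|L_p\|)\,\varepsilon+o_P(1).$$

Since $\varepsilon$ is arbitrary and $a_n\le2\delta_n$, this proves (3.2). □

## 4. Expansion of the reweighted estimators.

It remains to divide one weighted moment by another. Write $w_i=w(\|X_i\|^2)$.

**THEOREM 4.1.** *Consider a sample from the density $h(\|x\|^2)$, and assume (W), (H1)–(H3) and $c_1>0$. Let $M_n$ and $V_n=(I+A_n)^2$, with $A_n$ symmetric, be any estimators such that $(M_n,A_n)=o_P(1)$. Put $\delta_n=n^{-1/2}+\|(M_n,A_n)\|$. Then*

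$$T_n=\frac{c_2}{c_1}M_n+\frac1{nc_1}\sum_{i=1}^nw_iX_i+o_P(\delta_n),\tag{4.1}$$

$$\frac{W_n}{c_1}\,C_n=\gamma I+\frac{c_4}{c_1}\{\operatorname{tr}(A_n)I+2A_n\}+\frac1{nc_1}\sum_{i=1}^n\big(w_iX_iX_i^\top-c_3I\big)+o_P(\delta_n),\tag{4.2}$$

*and*

$$C_n=\gamma I+\frac{2c_4}{c_1}A_n+\frac{c_4-\gamma c_2}{c_1}\operatorname{tr}(A_n)I+\frac1{nc_1}\sum_{i=1}^nw_i\big(X_iX_i^\top-\gamma I\big)+o_P(\delta_n).\tag{4.3}$$

PROOF. The odd moments of $U$ vanish, and

$$E\,UU^\top=\frac Ik,\qquad E\big[(U^\top AU)\,UU^\top\big]=\frac{\operatorname{tr}(A)I+2A}{k(k+2)}.$$

These identities follow from the moments of a standard normal vector, whose length and direction are independent. Insert them in (3.3), and apply Proposition 3.1 to $p=1$ and to the entries of $x$ and $xx^\top$:

$$\begin{aligned}
W_n&=\frac1n\sum_iw_i+c_2\operatorname{tr}(A_n)+o_P(\delta_n),\\
W_nT_n&=\frac1n\sum_iw_iX_i+c_2M_n+o_P(\delta_n),\\
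W_n(C_n+T_nT_n^\top)&=\frac1n\sum_iw_iX_iX_i^\top+c_4\{\operatorname{tr}(A_n)I+2A_n\}+o_P(\delta_n).
\end{aligned}$$

By symmetry and Chebyshev's inequality, the three averages equal $c_1$, $0$ and $c_3I$, up to $O_P(n^{-1/2})$. Thus $W_n\to c_1$ in probability, and the second line gives (4.1). In particular $T_nT_n^\top=O_P(\delta_n^2)=o_P(\delta_n)$, so the third line gives (4.2).

Finally, subtract $\gamma I$ times the first line from the third. This yields an expansion of $W_n(C_n-\gamma I)$ whose right-hand side is $O_P(\delta_n)$. Dividing by $W_n=c_1+o_P(1)$ gives (4.3). □

**COROLLARY 4.1.** *Consider a sample from (1.1), and assume (W), (H1)–(H3) and $c_1>0$. Suppose that $(M_n,V_n)\to(\mu,\Sigma)$ in probability, with $V_n$ symmetric positive definite. Put $Y_i=X_i-\mu$, $w_i=w(Y_i^\top\Sigma^{-1}Y_i)$ and $\delta_n=n^{-1/2}+\|(M_n-\mu,V_n-\Sigma)\|$. Then*

$$T_n=\mu+\frac{c_2}{c_1}(M_n-\mu)+\frac1{nc_1}\sum_{i=1}^nw_iY_i+o_P(\delta_n),$$

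$$\begin{aligned}C_n={}&\gamma\Sigma+\frac{c_4}{c_1}(V_n-\Sigma)+\frac{c_4-\gamma c_2}{2c_1}\operatorname{tr}\big(\Sigma^{-1}(V_n-\Sigma)\big)\Sigma\\&+\frac1{nc_1}\sum_{i=1}^nw_i\big(Y_iY_i^\top-\gamma\Sigma\big)+o_P(\delta_n).\end{aligned}$$

PROOF. Let $B=\Sigma^{1/2}$. Apply Theorem 4.1 to the observations $B^{-1}Y_i$, with initial estimators $B^{-1}(M_n-\mu)$ and $B^{-1}V_nB^{-1}=(I+A_n)^2$, where $I+A_n$ is the positive definite root. The weights $w_{ni}$ do not change, so the reweighted estimators are $B^{-1}(T_n-\mu)$ and $B^{-1}C_nB^{-1}$. Now substitute $2A_n=B^{-1}(V_n-\Sigma)B^{-1}+O_P(\delta_n^2)$. □

## 5. Comparison with the published statement.

Theorem 4.1 of Lopuhaä (1999) asserts (4.1), together with (4.2) without the factor $W_n/c_1$, under (W), (H1) and (H2). Its remainders are equivalent to ours, because $T_n=O_P(\delta_n)$. Both examples below use affine equivariant initial estimators, as that theorem requires.

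### 5.1. The sum of the weights.

Apart from remainders, the right-hand side of (4.3) minus that of (4.2) equals

$$-\frac\gamma{c_1}\left\{c_2\operatorname{tr}(A_n)+\frac1n\sum_{i=1}^n(w_i-c_1)\right\}I.\tag{5.1}$$

This term is not negligible. Take $P=N(0,I)$ and $w=1_{[0,c]}$ with $c>0$, and let $M_n$ and $V_n$ be the sample mean and covariance. Then $\delta_n=O_P(n^{-1/2})$ and $2\operatorname{tr}(A_n)=(P_n-P)\|x\|^2+O_P(1/n)$. The expression in braces is therefore

$$(P_n-P)\big\{\tfrac12c_2\|x\|^2+w(\|x\|^2)\big\}+O_P(1/n).$$

The function being averaged has positive variance. By the central limit theorem, (5.1) is not $o_P(n^{-1/2})$, so the printed expansion of $C_n$ fails.

REMARK 5.1. There is an independent check on (4.3). For $k=1$ and $w=1_{[0,c^2]}$ it gives

$$\sqrt{C_n/\gamma}-1=\frac{c(c^2-\gamma)f(c)}{c_3}A_n+\frac1{2nc_3}\sum_{i=1}^n(X_i^2-\gamma)1_{\{|X_i|\le c\}}+o_P(\delta_n).$$

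This agrees with the known expansion of the one-step Huber-skip scale estimator in regression with exogenous regressors [Jiao (2026), Theorem 3.2 and Remark 3.1].

REMARK 5.2. Since (5.1) is a multiple of $I$, it affects neither the location estimator nor, to first order, the shape $C_n/\operatorname{tr}(C_n)$. In Theorem 5.1 of Lopuhaä (1999) it alters only the function $m$, and hence $\sigma_2$. It does not enter the indices $\alpha$ and $\sigma_1$ used in the efficiency comparisons of that paper.

### 5.2. The tail condition.

Conditions (W), (H1) and (H2) alone do not suffice, even if the integrals (2.1) converge absolutely.

Let $k=1$. Put $w(r^2)=2^{-j}$ for $2j\le r\le2j+1$, $j=0,1,\dots$, and $w=0$ elsewhere. With $\varepsilon_j=16^{-j}$, let

$$S_0=\{\tfrac14\le|x|\le\tfrac12\},\qquad S_j=\Big\{1+\varepsilon_j\le\frac{|x|}{2j+1}\le1+2\varepsilon_j\Big\},\quad j\ge1.$$

Choose a smooth even density with mass $2/3$ on $S_0$ and mass $4^{-j}$ on $S_j$, $j\ge1$. Then (W), (H1) and (H2) hold. We have $w(x^2)=1$ on $S_0$, and $w(x^2)=0$ on every other $S_j$. So the integrals (2.1) converge absolutely, and $\gamma=E[X_1^2\mid X_1\in S_0]\le\frac14$.

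Let $M_n$ be the sample mean, and let $V_n$ be the sample variance multiplied by $(1+3n^{-1/4})^2/EX_1^2$. Then $M_n=O_P(n^{-1/2})$ and $A_n=3n^{-1/4}+O_P(n^{-1/2})$. Since $W_n\le1$, expansion (4.1), together with either the printed or the corrected expansion of $C_n$, would imply

$$W_n(C_n+T_n^2-\gamma)=O_P(n^{-1/4}),\tag{5.2}$$

whatever finite values are given to $c_2$ and $c_4$.

Now take $n=\varepsilon_j^{-4}$ and let $j\to\infty$. Then $M_n=O_P(\varepsilon_j^2)$ and $A_n=3\varepsilon_j+O_P(\varepsilon_j^2)$. With probability tending to 1, every $x\in S_j$ satisfies

$$2j\le\frac{|x-M_n|}{1+A_n}\le2j+1$$

and receives weight $2^{-j}$, while every $x\in S_0$ receives weight 1. Since $x^2-\gamma\ge1$ on $S_1\cup S_2\cup\cdots$, on this event

$$\begin{aligned}W_n(C_n+T_n^2-\gamma)&=\frac1n\sum_{i=1}^nw_{ni}(X_i^2-\gamma)\\&\ge P_n\big[(x^2-\gamma)1_{S_0}\big]+2^{-j}P_n(S_j)\\&=O_P(n^{-1/2})+8^{-j}\big(1+o_P(1)\big).\end{aligned}$$

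The last step uses Chebyshev's inequality and $nP(S_j)\to\infty$. As $8^{-j}=n^{-3/16}$, this contradicts (5.2).
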